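# A Short Proof of Consistent Decision Making with Unbounded Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Fozunbal and Kalker on empirical risk minimization with *unbounded loss functions* dominated by a function of bounded *exponential Orlicz expectation*. We give a short proof from first principles, which estimates a single quantity: the *expected overshoot* of the uniform deviation above a fixed level. The proof assumes no uniform convergence theorem for bounded losses and needs no tail integral. It gives the original decay exponent, decay constant, and truncation level, with a smaller prefactor. The consistency assertion is proved in full. The inequality, as originally printed, can fail in two extreme parameter regimes. We prove it everywhere else and give a counterexample in each regime.

## 1 Introduction

A decision-maker who does not know the distribution of the observations may choose the action whose average loss on past observations is smallest. This is the *empirical risk minimization* (ERM) policy. It succeeds when empirical risks are uniformly close to true risks. For bounded losses, the uniform deviation is controlled by the *growth function* of the level sets [2], [3].

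Fozunbal and Kalker [1, Thm. 3.1] extended this control to unbounded losses with a dominating function of bounded exponential Orlicz expectation. Their proof separates three events, which concern the truncated losses, the true mean of the remainder, and the empirical mean of the remainder. The first is handled by importing a theorem of Vapnik [3] and a symmetrization lemma. The second is handled by converting the Orlicz condition to a tail bound and integrating it, and the third by a union bound over the observations. Each of the first two imposes its own restriction on the sample size.

Later work gives other kinds of bounds for unbounded classes. Adamczak [4] bounds deviations above a multiple of the mean, using inequalities of Talagrand and Hoffmann-Jørgensen. Cortes, Greenberg, and Mohri [5] treat relative deviations under moment conditions. We know of no later proof of the explicit inequality of [1].

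In this work, we estimate $\mathbb E(Z-\delta)_+$, where $Z$ is the uniform deviation of the untruncated losses. The function $(x-\delta)_+$ is convex, so symmetrization is just Jensen's inequality. It lies below an exponential, which handles the low level sets. It has slope at most one, so the rest of the loss contributes only its mean. That mean is bounded by a pointwise inequality, and one use of Markov's inequality finishes the proof. Thus the three events are never separated, and the part that [1] imports is included in the argument.

The individual devices are known. The second sample and the passage to level sets come from [2] and [3, Ch. 5]. Symmetrization under a convex function is standard [6, Sec. 2.3], and Portier [7] recently combined it with level sets to obtain relative bounds for bounded classes. Panchenko [8] used the functions $(x-\delta)_+$ to carry tail bounds through symmetrization. Closest in method are Lederer and van de Geer [9], who estimate moments of the overshoot by truncation, with Massart's concentration inequality as the input to their main theorem. Our contribution is to combine these devices into a direct proof of the theorem of [1], with its constants, and to correct its range of validity.

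## 2 Analytical Setup

Let the *observation space* $\mathcal O$ and the *action space* $\mathcal G$ be subsets of Euclidean spaces, with $\mathcal G$ compact. The side information $O_1,O_2,\ldots$ is i.i.d. with a law $P$ from a collection $\mathscr P$. In [1], this collection is written $\mathscr P_{\Theta,\mathcal H}$ and is indexed by a model parameter and a system state. The indexing plays no role here.

Let $Q\colon\mathcal O\times\mathcal G\to\mathbb R$ be a lower semicontinuous *loss function* with $L=\inf Q>-\infty$. A *dominating function* is a measurable $M$ such that $Q(o,g)-L\le M(o)$ for all $o$ and $g$. The risk, the empirical risk, and the uniform deviation are

$$J(g)=\int Q(o,g)\,dP,\qquad J^{(n)}(g)=\frac1n\sum_{i=1}^nQ(O_i,g),\qquad Z=\sup_{g\in\mathcal G}|J(g)-J^{(n)}(g)|.$$

Suprema over $\mathcal G$ of jointly Borel functions are universally measurable, so we work with completed measures. We write $x_+=\max\{x,0\}$.

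**Definition 2.1 (Consistency).** *A policy that takes the action $A_n$ after $n$ observations is* consistent *if, for every $\varepsilon>0$, the (outer) probability that $J(A_n)>\inf_gJ(g)+\varepsilon$ tends to zero uniformly over $\mathscr P$. It is* strongly consistent *if $J(A_n)\to\inf_gJ(g)$ almost surely under every $P\in\mathscr P$.*

## 3 Empirical Risk Minimization

The ERM policy takes for $A_n$ a minimizer of $J^{(n)}$. For every action $g$,

$$J(A_n)\le J^{(n)}(A_n)+Z\le J^{(n)}(g)+Z\le J(g)+2Z. \tag{1}$$

Hence the policy can miss the accuracy $\varepsilon$ only when $Z\ge\varepsilon/2$. We now bound the probability of this event.

### 3.1 Growth function

For $c>0$, let $\mathscr Q_c$ be the class of truncated losses $\min\{Q(\cdot,g),L+c\}$. Its level sets are the empty set and the sets

$$\{o:Q(o,g)\ge\alpha\},\qquad g\in\mathcal G,\quad L\le\alpha\le L+c.$$

Evaluating their indicators at points $o_1,\ldots,o_m$ gives a set of vectors $\mathscr Q_c(o^m)\subseteq\{0,1\}^m$. The *growth function* is

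$$G(\mathscr Q_c,m)=\max_{o^m\in\mathcal O^m}\ln|\mathscr Q_c(o^m)|.$$

It is nonnegative and nondecreasing in $c$.

**Lemma 3.1.** *Let $M$ be an integrable dominating function. For all $n\ge1$ and $c,\delta>0$,*

$$\mathbb E(Z-\delta)_+\le\frac{2c^2}{e\,n\delta}\exp\Big\{G(\mathscr Q_c,2n)-\frac{n\delta^2}{2c^2}\Big\}+2\,\mathbb E(M-c)_+. \tag{2}$$

*Proof.* Subtracting a constant from $Q$, assume $L=0$. For signs $\sigma\in\{-1,1\}^n$, put

$$Z_\sigma=\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\sigma_i\big(Q(O_i,g)-Q(O_{n+i},g)\big)\Big|.$$

When all signs are $+1$, the average inside has conditional expectation $J^{(n)}(g)-J(g)$ given $O_1,\ldots,O_n$. Jensen's inequality then gives

$$\mathbb E(Z-\delta)_+\le\mathbb E(Z_\sigma-\delta)_+. \tag{3}$$

Changing $\sigma_i$ amounts to exchanging $O_i$ and $O_{n+i}$, which preserves the law of the sample. So (3) also holds with $\sigma$ uniformly random and independent of the sample.

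Fix the $2n$ observations and let $V=\mathscr Q_c(O^{2n})$. For $v\in V$, put $S_v=\frac cn\sum_{i=1}^n\sigma_i(v_i-v_{n+i})$. The identity

$$Q(o,g)=\int_0^c\mathbf 1\{Q(o,g)\ge\alpha\}\,d\alpha+(Q(o,g)-c)_+$$

and the triangle inequality give

$$Z_\sigma\le\max_{v\in V}|S_v|+R,\qquad R=\frac1n\sum_{j=1}^{2n}(M(O_j)-c)_+.$$

Since $x_+\le e^{\lambda x}/(e\lambda)$ for every $\lambda>0$, it follows that

$$(Z_\sigma-\delta)_+\le\frac{e^{-\lambda\delta}}{e\lambda}\sum_{v\in V}\big(e^{\lambda S_v}+e^{-\lambda S_v}\big)+R. \tag{4}$$

The average of $e^{\pm\lambda S_v}$ over the signs is at most $\cosh^n(\lambda c/n)\le e^{\lambda^2c^2/(2n)}$. Moreover, $|V|\le e^{G(\mathscr Q_c,2n)}$ and $\mathbb ER=2\,\mathbb E(M-c)_+$. Take $\lambda=n\delta/c^2$, and average (4) first over the signs and then over the sample. By (3), this proves (2). □

### 3.2 Dominating function

It remains to bound the last term of (2).

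**Definition 3.1 (Exponential Orlicz expectation).** *For $p>0$,*

$$\|M\|_{\psi_p}=\inf\big\{s>0:\mathbb E\big(e^{(M/s)^p}-1\big)\le1\big\}.$$

By monotone convergence, $\|M\|_{\psi_p}\le\rho$ with $\rho>0$ implies $\mathbb E(e^{(M/\rho)^p}-1)\le1$.

**Lemma 3.2.** *Suppose $\|M\|_{\psi_p}\le\rho$ with $0<\rho<\infty$, and let $c=\rho t^{1/p}$ with $t\ge1/p$. Then $\mathbb E(M-c)_+\le ce^{-t}$. In particular, $M$ is integrable.*

*Proof.* For $y\ge1$, we have $ty^p\ge t(1+p\ln y)\ge t+\ln y$, so $y\le e^{-t}e^{ty^p}$. Consequently,

$$(y-1)_+\le e^{-t}\big(e^{ty^p}-1\big)\qquad\text{for all }y\ge0.$$

Put $y=M/c$, so that $ty^p=(M/\rho)^p$, and take expectations. □

### 3.3 Sufficient condition

Given $\varepsilon,p,\rho>0$, define

$$q=\frac p{2+p},\qquad t=\Big(\frac{n\varepsilon^2}{16\rho^2}\Big)^q,\qquad c=c(n)=\rho t^{1/p},\qquad G_n=G(\mathscr Q_{c(n)},2n).$$

Thus $c(n)=16^{-\frac1{2+p}}\rho^{\frac p{2+p}}\varepsilon^{\frac2{2+p}}n^{\frac1{2+p}}$ is the truncation level of [1]. Since $1/q=1+2/p$, we also have

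$$t=\frac{n\varepsilon^2}{16c^2}. \tag{5}$$

**Theorem 3.1.** *Suppose a dominating function satisfies $\sup_{P\in\mathscr P}\|M\|_{\psi_p}\le\rho$ for some $p>0$ and $0<\rho<\infty$.*

1. *If $t\ge1/p$, then*

$$\sup_{P\in\mathscr P}\mathbb P(Z\ge\varepsilon/2)\le\Big(4\sqrt{\frac nt}+\frac{e^{G_n}}t\Big)e^{-t}. \tag{6}$$

   *If also $t\ge2$ and $n\varepsilon\ge2$, then inequality (24) of [1] holds, namely*

$$\sup_{P\in\mathscr P}\mathbb P(Z\ge\varepsilon/2)\le\big(2n+4e^{G_n}\big)\exp\Big\{-\Big(1-\frac4{\varepsilon n}\Big)^2t\Big\}. \tag{7}$$

2. *If $G_n/n^q\to0$ for some $\varepsilon>0$, then the ERM policy is consistent and strongly consistent.*

*Proof.* Apply Markov's inequality, then Lemma 3.1 with $\delta=3\varepsilon/8$ and Lemma 3.2. Using (5), we obtain

$$\mathbb P(Z\ge\varepsilon/2)\le\frac8\varepsilon\,\mathbb E\Big(Z-\frac{3\varepsilon}8\Big)_+\le\frac{8}{3e\,t}\,e^{G_n-9t/8}+4\sqrt{\frac nt}\,e^{-t}.$$

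As $8<3e$, this proves (6). For $t\ge2$, the prefactor in (6) is at most $4\sqrt n+e^{G_n}\le2n+2+e^{G_n}\le2n+4e^{G_n}$. For $n\varepsilon\ge2$, we have $(1-\frac4{\varepsilon n})^2\le1$. This proves (7).

For the second assertion, note that $c(n)$, and hence $G_n$, is nondecreasing in $\varepsilon$. The hypothesis therefore holds for every smaller accuracy as well. For each such accuracy, $t$ is a positive multiple of $n^q$ and $G_n=o(t)$. So (6) applies for all large $n$, and its right side is eventually below $e^{-t/2}$, which is summable in $n$. Consistency follows from (1), and strong consistency from (1) and the Borel–Cantelli lemma. □

The bound (6) has the decay exponent $q$ and the decay constant $\varepsilon^2/(16\rho^2)$ found in [1]. Its prefactor is smaller, and its condition on the sample size, $n\ge16\rho^2\varepsilon^{-2}p^{-1/q}$, has no logarithmic term.

## 4 Range of Validity

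In [1], inequality (7) is asserted for

$$n\ge\frac{16\rho^2}{\varepsilon^2}\max\Big\{2^{1/q},\Big(\ln\frac{16\rho^{2p}}{\varepsilon p}\Big)^{1/q}\Big\}. \tag{8}$$

This condition forces $t\ge2$. Hence Theorem 3.1 proves (7) throughout (8), apart from two regimes:

- $n\varepsilon<2$;
- $2\le t<1/p$, which is possible only when $p<1/2$.

We show that the printed assertion is false in general in each of them. In both examples, $\mathcal O=\mathbb R$, the only law is the standard normal, and there is a single action. The loss is a multiple of the indicator of an open half-line. Thus the standing assumptions of [1] hold, and $e^{G_n}\le3$.

### 4.1 Small values of $n\varepsilon$

**Example 4.1.** Let $p=1/2$ and $Q=M=\varepsilon\,\mathbf 1\{o>0\}$. Then $\rho=\|M\|_{\psi_p}=\varepsilon/(\ln3)^2$, so neither $t$ nor condition (8) depends on $\varepsilon$. Fix $n$ satisfying (8). The left side of (7) equals $2^{1-n}$ for every $\varepsilon$, whereas the right side tends to zero as $\varepsilon\to0$.

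The failure comes from the factor $(1-\frac4{\varepsilon n})^2$, which exceeds one exactly when $n\varepsilon<2$. The bound (6) has no such factor and places no restriction on $n\varepsilon$.

### 4.2 Very heavy tails

**Example 4.2.** Let $r$ be a large integer and $p=1/r$. Choose $b$ with $P(o>b)=1/(e^r-1)$, and let $Q=M=r^r\,\mathbf 1\{o>b\}$. Then $\rho=\|M\|_{\psi_p}=1$. Take $n=1$ and $\varepsilon=4(r/3)^{r+1/2}$, so that $t=r/3$ and $n\varepsilon\ge2$. The logarithm in (8) is negative and $1/q=2r+1$ is odd, so (8) reduces to $t\ge2$ and is satisfied.

For large $r$, since $e<3$,

$$J>(r/e)^r\ge2(r/3)^{r+1/2}=\varepsilon/2.$$

The empirical risk is zero with probability $1-1/(e^r-1)$. So the left side of (7) tends to one as $r\to\infty$. The right side is at most $14\exp\{-(1-4/\varepsilon)^2r/3\}$, which tends to zero.

Thus the condition $t\ge1/p$ cannot be weakened even to $t\ge1/(3p)$. In [1], the logarithmic term of (8) is meant to ensure $\mathbb E(M-c)_+<\varepsilon/8$, but the tail integral estimate used there is valid only for $p\ge1$. For completeness, we show that (7) does hold in this regime whenever that intended condition is met, and also whenever $\varepsilon\le8\rho$.

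**Proposition 4.1.** *Under the hypothesis of Theorem 3.1, let $2\le t<1/p$ and $n\varepsilon\ge2$. Then (7) holds if either $\varepsilon\le8\rho$ or $\sup_{P\in\mathscr P}\mathbb E(M-c)_+\le\varepsilon/8$.*

*Proof.* In the first case, $n=16\rho^2\varepsilon^{-2}t^{1+2/p}\ge2^{1+2t}/4$. So $2ne^{-t}\ge(4/e)^t>1$, and the right side of (7) exceeds one.

In the second case, let $Z_c$ be the uniform deviation of $\mathscr Q_c$. By Markov's inequality, $P(M>c)\le2e^{-t}$. Outside an event of probability at most $2ne^{-t}$, we therefore have $M(O_i)\le c$ for all $i\le n$, and then $Z\le Z_c+\varepsilon/8$. Apply Lemma 3.1 to $\mathscr Q_c$, with the constant dominating function $c$ and $\delta=\varepsilon/\sqrt8$. Since $\delta(3\varepsilon/8-\delta)>\varepsilon^2/160$,

$$\mathbb P(Z_c\ge3\varepsilon/8)\le\frac{\mathbb E(Z_c-\delta)_+}{3\varepsilon/8-\delta}\le\frac{20}{e\,t}\,e^{G_n-t}\le4e^{G_n-t}.$$

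Adding the two probabilities gives (7). □

## 5 Conclusion

The theorem of Fozunbal and Kalker was derived from one estimate of the expected overshoot and one pointwise inequality for the dominating function. The consistency assertion was proved for every $p>0$ under the original hypotheses. For $n\varepsilon\ge2$, the original inequality was proved on its whole stated range when $p\ge1/2$ or $\varepsilon\le8\rho$, and otherwise under the condition $t\ge1/p$. Examples show that neither the restriction on $n\varepsilon$ nor the restriction on $t$ can simply be dropped.
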